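# Flows on Preselected Paths: Trading Candidate Paths for Congestion in Undirected Networks

Claude

*Autonomous unpublished manuscript*

A path-selecting algorithm may only use paths from a list of candidates. We ask how long this list must be if it is fixed before the demands are known and flow may be split arbitrarily among the candidates. This model is known as semi-oblivious routing. We prove that every undirected network with $n$ nodes and edge capacities has, for $32\le C\le n$, a list of at most $n^C$ paths on which all demands can be routed within a factor $O(\log n/\log C)$ of the minimum congestion. Any superpolynomial number of candidates thus breaks the logarithmic barrier of oblivious routing. Together with a lower bound on series-parallel graphs, this shows that the best worst-case ratio with $N$ candidates is $\Theta(\log n/\log\log N)$ for $n^{(\log n)^\epsilon}\le N\le n^n$, where $\epsilon>0$ is fixed. In particular, a constant ratio is possible in all networks if and only if $N=2^{n^{\Omega(1)}}$. If no demand exceeds the smallest capacity, the upper bound also holds with only $\lceil\log C\rceil$ paths per commodity, where congestion is counted as at least 1. For polynomial $N$ a gap of order $\log\log n$ remains.

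**Keywords:** multicommodity flow; semi-oblivious routing; path selection; congestion; k-splittable flow; hierarchical decomposition

## 1. INTRODUCTION

### 1.1. Problem Definition

Many routing algorithms first produce candidate paths and then decide which of them carry flow. Martens and Skutella [13] study such *path-selecting* algorithms for the unsplittable flow problem. Their candidates come from a decomposition of an optimal fractional flow. They show that on a chain of pairs of parallel edges, with $m$ edges in total, a bad decomposition forces a loss of $\Omega(\log m/\log\log m)$ however the selection is made.

The loss is thus caused by the list of candidates, and one may ask how many candidates are needed to avoid it. If the list may depend on the demands, a short optimal list trivially exists. We therefore consider lists that depend on the network alone. This is also the situation in traffic engineering, where paths are installed rarely and sending rates are adjusted often [11].

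Given an undirected network with edge capacities, we choose a list of at most $N$ paths. Then an adversary chooses the commodities, and we route them on the list. The *ratio* of the list is the largest factor by which the resulting congestion can exceed the unrestricted optimum. Our aim is to find the best ratio as a function of $N$ and the number $n$ of nodes.

### 1.2. Related Results from the Literature

In *oblivious routing* the proportions in which a commodity is split among its paths are also fixed in advance. Räcke [14] obtains ratio $O(\log n)$ in every undirected network, using polynomially many paths. This is optimal for oblivious routing, regardless of the number of paths [3, 12].

Hajiaghayi, Kleinberg, and Leighton [10] introduce the model above under the name *semi-oblivious routing*. They prove that lists of polynomial size have ratio $\Omega(\log n/\log\log n)$ on grids and on series-parallel graphs. Zuzic, Haeupler, and Roeyskoe [16] consider very short lists. They show that logarithmically many paths per pair give a polylogarithmic ratio for $\{0,1\}$-demands. We are not aware of an earlier ratio $o(\log n)$ for general undirected networks, even with $2^{n^{o(1)}}$ candidates.

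Our construction is also related to shortcuts for flows. The low-step flow emulators of Haeupler et al. [9] represent all flows by paths with few virtual edges. They approximately preserve lengths, at the price of a superconstant factor in congestion. We control congestion only, but can keep this factor constant. For distances, trade-offs between hops and total weight are studied by Dinitz, Elkin, and Solomon [5].

Flows with at most $k$ paths per commodity are due to Baier, Köhler, and Skutella [1]. For $k=1$, the randomized rounding of Raghavan and Thompson [15] has performance ratio $O(\log m/\log\log m)$ if no demand exceeds the smallest capacity (the *balance condition*).

### 1.3. Contribution of this Article

Our main result, Theorem 2, gives ratio $O(\log n/\log C)$ with $n^C$ candidates, for every undirected network and $32\le C\le n$. In Section 3 we extend the lower bound of [10] to $\Omega(\log n/\log\log N)$ for lists of any size $N\ge n$. For fixed $0<\epsilon<1$ and large $n$, the two bounds give the following worst-case ratios for fractional routing.

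| Number $N$ of candidates | Best ratio |
|---|---|
| $n^C$, constant $C\ge32$ | $\Omega(\log n/\log\log n)$ and $O(\log n/\log C)$ |
| $n^{\omega(1)}$ | $o(\log n)$ |
| $n^{(\log n)^\epsilon}$ | $\Theta(\log n/\log\log n)$ |
| $n^{(\log n)^\epsilon}\le N\le n^n$ | $\Theta(\log n/\log\log N)$ |
| $2^{n^\epsilon}$ | $\Theta(1/\epsilon)$ |

The constants in the third and fourth rows depend on $\epsilon$.

The lists have a compact form. Each candidate arises by concatenating at most $C\log n$ out of at most $n^4$ fixed paths, which we call tunnels. Even the bandwidth reserved for each tunnel is independent of the demands.

The idea is as follows. Räcke's routing sends a commodity up and down a hierarchy of clusters and pays for every level. We keep only one level in $\log L$, for a parameter $L$. This divides the cost by $\log L$, but a step up to the next level is now too long by a factor $L$. We therefore first follow an optimal path at the resolution of the current level. After $L$ changes of cluster, the cost of stepping up can be shared by $L$ edges. The remaining difficulty is to record these moves with only $O(L^2\log n)$ bits over all levels together. We achieve this by hiding clusters that are much smaller than the one containing the source.

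We use several known tools: the tree embedding of Fakcharoenphol, Rao, and Talwar [8], the random retractions of Calinescu, Karloff, and Rabani [4], and Räcke's passage from lengths to congestion [14]. Hierarchies with widely separated scales go back to Bartal [2], and averaging over scales saves a $\log\log$ factor in [7]. Ordering centers in classes of doubly exponential size is an idea from prioritized embeddings [6].

Sections 4 and 5 prove the upper bound. Section 6 treats $k$-splittable and unsplittable flows.

## 2. PROBLEM DEFINITION AND NOTATION

A *network* is a connected simple undirected graph $G=(V,E)$ with $n\ge2$ nodes, $m$ edges, and capacities $c:E\to\mathbb R_{>0}$. Paths are simple, and $\log$ has base 2. The set of edges with exactly one end in $S\subseteq V$ is denoted by $\partial S$.

An *instance* $I$ is a finite family of commodities, each with two distinct terminals and a positive demand. A *routing* distributes each demand over paths joining its terminals. Its *congestion* is the maximum over all edges $e$ of the total flow through $e$ divided by $c(e)$. Let $\mathrm{opt}(I)$ be the minimum congestion. Let $\mathrm{opt}_{\mathcal L}(I)$ be the minimum over routings that only use paths of a list $\mathcal L$, or $\infty$ if there is no such routing. The *ratio* of $\mathcal L$ is $\sup_I \mathrm{opt}_{\mathcal L}(I)/\mathrm{opt}(I)$. We write $R(n,N)$ for the supremum, over networks with $n$ nodes, of the smallest ratio of a list of at most $N$ paths.

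A *layout* consists of a family of paths, called *tunnels*, a nonnegative *reservation* for each tunnel, and a set of *routes*. A route is a sequence of tunnels that form a walk, and tunnels may be traversed in either direction. The *load* $y(e)$ of the layout is the sum of the reservations of the tunnels containing $e$.

A layout is *universal* if every instance with $\mathrm{opt}(I)\le1$ can be routed on its routes so that no tunnel carries more than its reservation. Repeated traversals count repeatedly.

A universal layout with $N$ routes and $y\le Bc$ yields a list of at most $N$ paths with ratio at most $B$. Indeed, we can shorten each route to a path by deleting cycles, and the ratio is invariant under scaling of the demands.

## 3. A LOWER BOUND FOR LISTS OF ANY SIZE

We substitute the chain of parallel pairs from [13] into itself. For polynomial $N$, the resulting bound is that of [10].

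**Theorem 1.** *For $N\ge n\ge4$ there is a series-parallel network with $n$ nodes and unit capacities that has the following property. For every list $\mathcal L$ of at most $N$ paths, some instance $I$ with unit demands can be routed on edge-disjoint paths but has $\mathrm{opt}_{\mathcal L}(I)=\Omega(\log n/\log\log N)$.*

**Proof.** Let $M=\lceil32\ln(4N)\rceil$ and $D=\lfloor\log n/\log(8M)\rfloor$. If $D=0$, the claimed bound is a constant, and a path with one commodity suffices. Assume $D\ge1$.

Let $G_0$ be a path with two edges. The graph $G_i$ is a series of $2M$ *stages*, each consisting of two parallel copies of $G_{i-1}$. The node between stages $M$ and $M+1$ is its *midpoint*. The two ends of $G_i$ are joined by $2^i$ edge-disjoint paths. The graph $G_D$ has at most $2(4M)^D\le n$ nodes. We append a path to obtain exactly $n$ nodes.

In every stage of every copy, mark one of the two parallel copies, independently and uniformly. A copy $H'$ contained in a copy $H$ is *selected from $H$* if all copies on the way down from $H$ to $H'$, except possibly $H$, are marked. Copies selected from $G_D$ are *red*. There are $(2M)^{D-i}$ red copies of $G_i$.

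For each red copy of $G_i$ with $i\ge1$, create $2^{i-1}$ unit commodities from its midpoint to its left end. They can be routed on edge-disjoint paths through the unmarked copies in its left $M$ stages. Unmarked copies contain no red copies, so all these paths together are edge-disjoint.

Fix a path inside a copy $H$ of $G_i$ that joins the ends of $H$. Let $X_i$ count the copies of $G_0$ on it that are selected from $H$. Then $X_0=1$. For $i\ge1$, the variable $X_i$ is a sum of $2M$ independent terms, each the product of a fair bit and an independent copy of $X_{i-1}$. Hence $\mathbb EX_i=M^i$, and $v_i=\mathrm{Var}(X_i)/M^{2i}$ satisfies
$$v_0=0,\qquad v_i=\frac{v_{i-1}}M+\frac1{2M}.$$
Thus $v_i\le1/M$, and Chebyshev's inequality gives $\Pr[X_i\ge M^i/2]\ge1/2$.

Now consider a path of $\mathcal L$ from the midpoint of a copy $H$ of $G_i$ to an end of $H$. Before it first reaches an end of $H$, it crosses $M$ stages of $H$. In each of them, independently and with probability at least $1/4$, it traverses at least $M^{i-1}/2$ copies of $G_0$ selected from $H$. By the Chernoff bound, it traverses at least $M^i/16$ such copies in total, except with probability $e^{-M/32}\le1/(4N)$.

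Every node is the midpoint of at most one copy, so there are at most $2N$ such pairs of a path and a copy. Fix a marking for which no exception occurs. Take one edge from each of the $(2M)^D$ red copies of $G_0$. In any routing on $\mathcal L$, the total flow on these edges is at least
$$\sum_{i=1}^D(2M)^{D-i}\,2^{i-1}\,\frac{M^i}{16}=\frac D{32}(2M)^D.$$
The congestion is therefore at least $D/32=\Omega(\log n/\log\log N)$. ∎

## 4. A UNIVERSAL LAYOUT FOR GIVEN EDGE LENGTHS

Fix a power of two $L$ with $2\le L\le n$, and edge lengths $\ell:E\to\mathbb R_{>0}$. Let $d$ be the shortest-path metric. For $e=uv$ we write $d(e)=d(u,v)\le\ell(e)$. Put
$$W=\sum_{e\in E}c(e)\ell(e).$$
For each pair of nodes, fix one shortest path as its tunnel. A sequence of nodes then describes a route, where immediate repetitions are ignored. We construct a universal layout with few routes whose *cost* $\sum_e\ell(e)y(e)$ is $O(\log n/\log L)\,W$.

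### 4.1. Clusters

We use the theorem of [8] in the following form: there is an ultrametric $d^*\ge d$ on $V$ with $\sum_ec(e)d^*(e)\le O(\log n)\sum_ec(e)d(e)$.

**Lemma 1.** *There is a rooted tree of sets $S\subseteq V$, called clusters, with numbers $\Delta(S)>0$ such that the following holds. The root is $V$, the leaves are singletons, and the children of each other cluster, and of the root, partition it. Each cluster $S$ has $d$-diameter at most $\Delta(S)$, and each child $A$ of $S$ has $\Delta(A)=\Delta(S)/L$. Moreover,*
$$\sum_S\Delta(S)\,c(\partial S)=O\!\left(\frac{\log n}{\log L}\right)W.\tag{1}$$

**Proof.** For $i\in\mathbb Z$, let $\mathcal P_i$ be the partition into the classes of the equivalence relation $d^*(u,v)\le2^i$. The sum of $2^i$ over the levels $i$ that separate the ends of $e$ is at most $2d^*(e)$. Therefore
$$\sum_i\sum_{S\in\mathcal P_i}2^ic(\partial S)\le4\sum_ec(e)d^*(e)=O(\log n)\,W.$$
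Some residue class of $i$ modulo $\log L$ contributes at most a $1/\log L$ fraction of this sum. Keep its levels, from one consisting of singletons up to one equal to $\{V\}$, and set $\Delta(S)=2^i$ on level $i$. ∎

Equal sets on different levels count as different clusters. A cluster is *branching* if it has at least two children. There are fewer than $n$ branching clusters. The *center* $z(S)$ of a leaf is its only node. The center of any other cluster is the center of one of its largest children.

For a branching cluster $S$ and $v\in S$, let $A_S(v)$ be the child containing $v$, and put
$$h_S(v)=\ln\frac{|S|}{|A_S(v)|}>0.$$
These numbers telescope:
$$\sum_{S\ni v,\ S\text{ branching}}h_S(v)=\ln n\qquad\text{for all }v\in V.\tag{2}$$

### 4.2. Hiding Small Children

Fix a branching cluster $S$ and omit the index $S$ where possible. Write $\Delta=\Delta(S)$ and $\Delta'=\Delta/L$.

Choose $\theta\in[0,1)$ uniformly and put $\tau_a=L^{a+\theta}$ for $a\in\mathbb Z$. The *class* of $v\in S$ is $a(v)=\min\{a:\tau_a\ge h(v)\}$. Nodes in the same child have the same class. Let $a_0$ be the smallest class that occurs. For $a\ge a_0$, let $Z_a$ consist of those centers of children that have class at most $a$. Then $z(S)\in Z_a$. Each of these children has at least $|S|e^{-\tau_a}$ nodes, so
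$$|Z_a|\le e^{\tau_a},\qquad\tau_{a(v)}<Lh(v),\qquad\sum_{b<a}\tau_b\le\tau_a.\tag{3}$$
In particular, $|Z_a|\ge2$ implies $\tau_a\ge\ln2$.

Order the centers by increasing class, and uniformly at random within each class. Choose $\eta\in[0,1)$ uniformly and independently. For $v\in S$ and a center $z$, let
$$\bar d(v,z)=\max\{d(v,z),2\Delta'\},$$
and let $\hat d(v,z)$ be $\bar d(v,z)$ rounded up to the nearest number $2^{j+\eta}$ with $j\in\mathbb Z$. Thus $d\le\bar d\le\hat d<2\bar d$.

For $a\ge a_0$, let $\pi_a(v)$ be the first center in the order among those minimizing $\hat d(v,\cdot)$ over $Z_a$. The sets $Z_a$ are nested initial segments of the order. This gives the following property.

**(P)** The value $\hat d(v,\pi_a(v))$ is nonincreasing in $a$. If it is equal for $a$ and $b$, then $\pi_a(v)=\pi_b(v)$.

The *price* of a pair of centers is $p(z,z')=d(z,z')+\Delta'$ if $z\ne z'$, and $p(z,z)=0$.

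**Lemma 2.** *For fixed $\theta$, all $a\ge a_0$, and all $u,v\in S$,*
$$\mathbb E\,p(\pi_a(u),\pi_a(v))\le70\,\tau_a\,d(u,v).$$

**Proof.** If $|Z_a|=1$, the left-hand side vanishes. So assume $\tau_a\ge\ln2$. Put $\delta=d(u,v)$ and $x_z=\min\{\bar d(u,z),\bar d(v,z)\}$. Note that $|\bar d(u,z)-\bar d(v,z)|\le\delta$.

Let $z$ be the first center among those minimizing $\min\{\hat d(u,z),\hat d(v,z)\}$ over $Z_a$. If $\hat d(u,z)=\hat d(v,z)$, then $\pi_a(u)=\pi_a(v)=z$. Hence $\pi_a(u)\ne\pi_a(v)$ implies that $z$ satisfies both of the following conditions:

1. $\hat d(u,z)\ne\hat d(v,z)$;
2. $z$ precedes every other $z'\in Z_a$ with $x_{z'}\le x_z$.

In this case assume by symmetry that $\hat d(u,z)<\hat d(v,z)$. Then $\pi_a(u)=z$ and $d(u,z)\le x_z$. Also $d(v,\pi_a(v))\le\hat d(v,z)\le2(x_z+\delta)$. Since $\Delta'\le x_z$, the price is at most $4(x_z+\delta)$.

For a fixed center $z$, condition 1 depends only on $\eta$. Its probability is at most $\min\{1,\log(1+\delta/x_z)\}$, and the product of this number with $4(x_z+\delta)$ is at most $4(1+1/\ln2)\delta\le10\delta$.

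Condition 2 depends only on the order. Sort the centers of each class by $x_z$. The $j$th of them satisfies condition 2 with probability at most $1/j$. If class $b$ has $n_b$ centers, the expected price is therefore at most
$$10\delta\sum_{b\le a}\ \sum_{j=1}^{n_b}\frac1j.$$
By (3), the classes with $\tau_b<\ln2$ contain at most one center altogether. Every other class contributes at most $1+\tau_b\le2.5\tau_b$. So the double sum is at most $1+5\tau_a\le7\tau_a$. ∎

For $a\ge a_0$ we define the *representative* $\rho_a(v)\in Z_a$ of $v\in S$ by
$$\rho_a(v)=\begin{cases}z(A_S(v))&\text{if }a(v)\le a,\\ \pi_a(v)&\text{otherwise.}\end{cases}$$
The *links* of an edge $e=uv$ with both ends in $S$ are the pairs $\{\rho_a(u),\rho_a(v)\}$ with $a\ge a_0$ and $\rho_a(u)\ne\rho_a(v)$. A pair that arises for several $a$ is counted once. Let $p_S(e)$ be the total price of the links of $e$.

**Lemma 3.** *Let $e=uv$ have both ends in $S$. Put $\chi=1$ if $u$ and $v$ lie in different children, and $\chi=0$ otherwise. Then*
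$$\mathbb E\,p_S(e)\le70\,d(e)\,\frac{h(u)+h(v)}{\ln L}+\chi\,\bigl(12\Delta'+d(e)\bigr).$$

**Proof.** Put $\delta=d(e)$ and assume $h(u)\le h(v)$, so that $a(u)\le a(v)$. Fix $\theta$ and distinguish three ranges of $a$.

For $a<a(u)$, both representatives are given by $\pi_a$. By Lemma 2, the expected price is at most $70\tau_a\delta$.

For $a\ge a(v)$, there is no link if $\chi=0$. If $\chi=1$, all these $a$ give the same link, of price at most $3\Delta'+\delta$.

The range $a(u)\le a<a(v)$ is empty unless $\chi=1$. Here $\rho_a(u)=z:=z(A_S(u))\in Z_a$, and $d(v,z)\le\Delta'+\delta$. Hence $d(v,\pi_a(v))\le\hat d(v,z)\le2(2\Delta'+\delta)$, and the price is at most $6\Delta'+3\delta$. There are two cases.

- If $\delta\le\Delta'$, then $\bar d(v,z)=2\Delta'$ is as small as possible. By (P), the center $\pi_a(v)$ is the same throughout the range. The whole range thus gives at most one link, of price at most $9\Delta'$.
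- If $\delta>\Delta'$, each link has price at most $9\delta$. A link requires $|Z_a|\ge2$ and hence $\tau_a\ge\ln2$. So its price is at most $13\tau_a\delta$.

Since $a<a(v)$ means $\tau_a<h(v)$, the expectation for fixed $\theta$ is at most
$$70\,\delta\sum_{a:\,\tau_a<h(v)}\tau_a+\chi\,(12\Delta'+\delta).$$
The average of the sum over $\theta$ equals $\int_{-\infty}^{\log_Lh(v)}L^x\,dx=h(v)/\ln L$. ∎

For $v\in S$ and $a\ge a_0$, the *$a$-exit* of $v$ is the sequence
$$\rho_a(v),\ \rho_{a-1}(v),\ \ldots,\ \rho_{a_0}(v),\ z(S).$$
We call the $a(v)$-exit the *full exit* of $v$. After immediate repetitions are deleted, every $a$-exit of $v$ is a final segment of the full exit.

**Lemma 4.** *The tunnels of a full exit have total length at most $12\Delta$.*

**Proof.** The first and the last term are within distance $\Delta$ of $v$. The other terms have the form $\pi_b(v)$. After immediate repetitions are deleted, their values $\hat d(v,\cdot)$ are distinct by (P). These values have the form $2^{j+\eta}$ and are smaller than $2\Delta$, so they add up to at most $4\Delta$. The distances of all terms from $v$ thus add up to at most $6\Delta$. The triangle inequality gives the claim. ∎

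### 4.3. Reservations and Routes

Carry out the construction above in every branching cluster $S$, and make the following reservations. Reservations on the same tunnel add up.

- **(R1)** Every edge $e$ inside $S$ reserves $2c(e)$ on the tunnel of each of its links.
- **(R2)** Every edge $e=uv$ inside $S$ that has a link reserves $2c(e)/L$ along the full exit of $u$ and along that of $v$.
- **(R3)** Every edge $e\in\partial S$ reserves $2c(e)$ along the full exit of its end in $S$.

**Lemma 5.** *The expected cost of these reservations is $O(\log n/\log L)\,W$.*

**Proof.** For given $S$ and $e$, rule (R1) costs at most $2c(e)p_S(e)$. By Lemma 4, rule (R2) costs at most $48c(e)\Delta(S)/L$. This is at most $48c(e)p_S(e)$, because every link has price at least $\Delta(S)/L$. Rule (R3) costs at most $24\Delta(S)c(\partial S)$ per cluster, and the sum of these terms is bounded by (1).

Each edge joins different children of exactly one cluster, and it lies on the boundary of these children. Lemma 3 and (2) therefore give
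$$\sum_S\sum_{e\subseteq S}c(e)\,\mathbb E\,p_S(e)\le140\,\frac{\ln n}{\ln L}\,W+12\sum_A\Delta(A)c(\partial A)+W.$$
The claim follows from (1) and $L\le n$. ∎

Fix all random choices made so far such that the cost is at most its expectation. We now assign a random route to every $s$-$t$-path $P$ with $s\ne t$.

The building block is a *climb*. Let $S$ be a branching cluster containing $s$, and let $a\ge a_S(s)$. Let $P_S$ be the longest initial segment of $P$ inside $S$. An edge $uv$ of $P_S$ is *active* if $\rho_a(u)\ne\rho_a(v)$. The links $\{\rho_a(u),\rho_a(v)\}$ of the active edges, taken in order, form a walk starting at $\rho_a(s)=z(A_S(s))$. The $a$-climb from $s$ in $S$ is defined in two cases.

- **(C1)** $P_S$ has at least $L$ active edges. Choose one of the first $L$ uniformly, and let $w$ be its later end on $P$. Follow the links up to and including that of the chosen edge. Then take the $a$-exit of $w$.
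- **(C2)** $P_S$ has fewer than $L$ active edges, and $P$ leaves $S$. Follow all the links. Then take the $a$-exit of the last node $w$ of $P_S$.

In both cases the climb leads from $z(A_S(s))$ to $z(S)$. Climbs from $t$ are defined in the same way, with $P$ reversed.

Let $S^*$ be the lowest cluster containing all nodes of $P$. It is branching, and $P$ leaves every lower cluster that contains $s$ or $t$. In each branching cluster $S\ni s$ below $S^*$, from the bottom up, perform the $a_S(s)$-climb from $s$. A cluster with a single child has the same center as that child. So these climbs form a walk from $s$ to $z(A_{S^*}(s))$. In the same way we obtain a walk from $t$ to $z(A_{S^*}(t))$.

To join the two walks, we use $a=\max\{a_{S^*}(s),a_{S^*}(t)\}$ in $S^*$. If $P$ has fewer than $L$ active edges, their links join the two centers. Otherwise we perform the $a$-climbs from $s$ and from $t$. Both fall under (C1) and end at $z(S^*)$.

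The routes of the layout are all possible outcomes of this procedure, over all paths $P$. For each pair of terminals we fix one of the two directions.

**Lemma 6.** *The layout is universal.*

**Proof.** Take a routing of congestion at most 1. Distribute the flow of each of its paths $P$ according to the random route of $P$.

The route of $P$ has at most two parts in any branching cluster $S$. In each part we charge the tunnels to edges of $P$. A link is charged to its active edge. An exit in (C1) is charged to the chosen edge, which has a link and is chosen with probability $1/L$. An exit in (C2) is charged to the edge by which $P$ first leaves $S$.

The paths through an edge $e$ carry at most $c(e)$ units in total. So the flow charged to $e$ in these three ways is covered by (R1), (R2), and (R3), respectively. ∎

**Lemma 7.** *The layout has at most $n^{4L(L+1)+3}$ routes. Each consists of at most $8L^2\log n$ tunnels.*

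**Proof.** Fix $s$, $t$, and $S^*$, and fix which of the two alternatives occurs in $S^*$. There are at most $\binom n2\cdot n\cdot2\le n^3$ such choices. They determine the parts of the route, and for each part its cluster, its starting center, and its index $a$.

By (3), a climb from $s$ in a cluster $S$ below $S^*$ has $\tau_a<Lh_S(s)$, and likewise for $t$. Each of the at most two parts in $S^*$ has $\tau_a<L(h_{S^*}(s)+h_{S^*}(t))$. Hence (2) gives
$$\sum_{\text{parts}}\tau_a\le4L\ln n.\tag{4}$$

The links of a part are described by $L$ elements of $Z_a$, padded with repetitions if necessary. Its exit, if there is one, is described by one element of $Z_b$ for each $a_0\le b<a$. By (3), a part has at most $e^{(L+1)\tau_a}$ descriptions. By (4), the product over all parts is at most $n^{4L(L+1)}$. This proves the first claim.

A part with $|Z_a|=1$ contains no tunnel. Any other part has $\tau_a\ge\ln2$, and so it has at most $L\tau_a/\ln2$ links. The step of an exit that leaves $\rho_b(w)$ stays within $Z_b$. It is therefore a repetition unless $\tau_b\ge\ln2$. Thus an exit has at most $\sum_{b\le a}\tau_b/\ln2\le2\tau_a/\ln2$ tunnels. By (4), the route has at most $4L(L+2)\log n\le8L^2\log n$ tunnels. ∎

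## 5. THE TRADE-OFF BETWEEN CANDIDATES AND CONGESTION

Section 4 provides a number $\beta=O(\log n/\log L)$ with the following property. For all positive lengths $\ell$, there is a universal layout that obeys the bounds of Lemma 7 and satisfies
$$\sum_e\ell(e)y(e)\le\beta\sum_e\ell(e)c(e).\tag{5}$$
We combine such layouts by the multiplicative weights method, as in [14].

A *convex combination* of layouts takes the disjoint union of their tunnels and routes. The reservations of each layout are scaled by its coefficient. A convex combination of universal layouts is universal, since every demand can be split in the same proportions.

**Lemma 8.** *Some convex combination of at most $m+1$ layouts from Section 4 has load at most $(1+2\beta)c$.*

**Proof.** Put $T=\ln(2m)$ and start with $Y=0\in\mathbb R^E$. In each step, take a layout satisfying (5) for the lengths
$$\ell(e)=\frac{\exp(Y(e)/c(e))}{c(e)}.$$
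Add $\lambda y$ to $Y$, where $y$ is its load. Here $\lambda$ is maximal such that $\lambda y\le c$ and all values of $\lambda$ so far add up to at most $T$. Stop when their sum equals $T$.

Let $\Phi=\sum_e\exp(Y(e)/c(e))=\sum_e\ell(e)c(e)$. Since $\exp(x)\le1+2x$ on $[0,1]$, inequality (5) shows that a step multiplies $\Phi$ by at most $1+2\lambda\beta$. Hence $\Phi\le m\exp(2\beta T)$ at all times, which gives $Y\le(1+2\beta)Tc$. Every step but the last increases some $Y(e)/c(e)$ by 1, so the process stops.

The vector $Y/T$ is then a convex combination of load vectors. By Carathéodory's theorem, $m+1$ of them suffice. ∎

**Theorem 2.** *There is an absolute constant $\kappa$ such that the following holds for every undirected network with $n$ nodes and every $32\le C\le n$. The network has a universal layout with at most $n^4$ tunnels and at most $n^C$ routes, each consisting of at most $C\log n$ tunnels, whose load satisfies*
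$$y(e)\le\kappa\,\frac{\log n}{\log C}\,c(e)\qquad\text{for all }e\in E.$$
*In particular, it has a list of at most $n^C$ paths with ratio at most $\kappa\log n/\log C$.*

**Proof.** Let $L$ be the largest power of two with $8L^2\le C$. Then $2\le L\le n$ and $\log C<5+2\log L\le7\log L$. Apply Lemma 8. Since $m+1\le n^2$, there are at most $n^4$ tunnels. By Lemma 7, there are at most $n^{4L(L+1)+5}\le n^{8L^2}\le n^C$ routes, each with at most $C\log n$ tunnels. Finally, $1+2\beta=O(\log n/\log C)$. ∎

**Corollary 1.** *For fixed $\epsilon>0$, sufficiently large $n$, and $n^{(\log n)^\epsilon}\le N\le n^n$,*
$$R(n,N)=\Theta\!\left(\frac{\log n}{\log\log N}\right),$$
*where the constant in the upper bound depends on $\epsilon$.*

**Proof.** Write $N=n^C$. Then $32\le C\le n$ and
$$\log\log N=\log C+\log\log n\le(1+1/\epsilon)\log C.$$
Apply Theorems 1 and 2. ∎

For fixed $0<\epsilon<1$ and large $n$, take $C=n^\epsilon/\log n$. Then $2^{n^\epsilon}$ candidates give ratio $O(1/\epsilon)$, and no route needs more than $n^\epsilon$ tunnels. Theorem 1 shows that this ratio is optimal up to an absolute constant. It also shows that every constant ratio requires $2^{n^{\Omega(1)}}$ candidates in the worst case.

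## 6. k-SPLITTABLE FLOWS ON PRESELECTED PATHS

So far a commodity could use arbitrarily many of its candidates. Randomized rounding [15] removes this freedom. As in [13], we assume the balance condition and count congestion as at least 1.

**Corollary 2.** *Let $32\le C\le n$, and let $\mathcal L$ be the list from Theorem 2. Let $I$ satisfy the balance condition, and put $\alpha=\max\{1,\mathrm{opt}(I)\}$.*

1. *For every integer $k\ge\log C$, the instance has a routing on $\mathcal L$ with at most $k$ paths per commodity and congestion $O(\alpha\log n/\log C)$.*
2. *It has an unsplittable routing on $\mathcal L$ with congestion $O(\alpha\log n/\log\log C)$.*

**Proof.** We may assume $\kappa\ge1$. Take a routing on $\mathcal L$ with congestion at most $B=\alpha\kappa\log n/\log C$. Split each commodity into $k$ equal pieces. Each piece independently picks a path of its commodity, with probability proportional to the flow on that path.

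By the balance condition, the resulting flow through $e$, multiplied by $k/c(e)$, is a sum of independent variables in $[0,1]$. Its mean is at most $kB$. For $\gamma\ge6$, the Chernoff bound shows that it exceeds $\gamma kB$ with probability at most $(3/\gamma)^{\gamma kB}$.

If $k\ge\log C$, then $kB\ge\log n$, and we take $\gamma=6$. If $k=1$, we take $\gamma=O(\log C/\log\log C)$ with $\gamma\log(\gamma/3)\ge2\log C$. In both cases the probability is at most $n^{-2}$. A union bound over the edges shows that some outcome has congestion at most $\gamma B$. ∎

The instances in Theorem 1 satisfy the balance condition and have unsplittable routings of congestion 1. Part 1 is therefore optimal up to a constant factor when $C\ge(\log n)^\epsilon$ for fixed $\epsilon>0$. With $C=2^{\sqrt{\log n}}$, part 2 recovers the $O(\log n/\log\log n)$ guarantee of randomized rounding from a single list of $2^{n^{o(1)}}$ paths that serves all such instances.

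## CONCLUSION

For fractional routing in undirected networks, we determined the best worst-case ratio of $N$ preselected paths up to a constant factor, for all $n^{(\log n)^\epsilon}\le N\le n^n$ with fixed $\epsilon>0$. Unlike in oblivious routing, this ratio keeps falling as paths are added, and it becomes constant at $2^{n^\epsilon}$ paths.

Two questions remain open. For every $\delta>0$, polynomially many paths achieve ratio $\delta\log n$ for large $n$, but we do not know whether they achieve $O(\log n/\log\log n)$. For unsplittable flows, we do not know whether $\log\log C$ in Corollary 2 can be replaced by $\log C$ when $C$ is polylogarithmic in $n$.
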